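# Mean–Variance Probabilistic Maximum Coverage: The Exact Approximation Ratio for Every Risk Tolerance

Claude

*Autonomous unpublished manuscript*

***Abstract*—In Probabilistic Maximum Coverage (PMC), the best polynomial-time guarantee for the expected reward is $1-1/e$, and PMC bandits measure regret against this fraction of the optimum. We ask what replaces $1-1/e$ for a risk-averse agent, who maximizes the mean of the reward minus its variance divided by a risk tolerance $\rho$. This objective is submodular in general only for $\rho\ge3$. For every $\rho>1$, we give an explicit ratio $\alpha(\rho)$ and an algorithm that attains it up to any $\epsilon>0$. The ratio equals $1-1/e$ exactly when $\rho\ge\rho^*\approx1.4617$, well beyond the submodular range, and it vanishes linearly as $\rho\to1$. Improving on $\alpha(\rho)$ is NP-hard when one node is chosen per group. Under a plain budget, it is NP-hard for $\rho\ge1.45$, and hard for every $\rho\geq 1$ under the Small-Set Expansion Hypothesis. For $\rho<1$, even deciding whether the optimum is positive is NP-hard. With unknown parameters and dynamic action sets, we obtain $\tilde O(\sqrt T)$ regret against the ratio $\alpha(\rho)-\epsilon$.**

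***Index Terms*—Probabilistic maximum coverage, mean–variance, correlation gap, hardness of approximation, combinatorial bandit**

## I. Introduction

Many network tasks amount to choosing a few unreliable sources to serve many targets. The PMC problem [2] describes them by a bipartite graph in which each selected node covers each neighbor with some probability. In a content delivery network, for example, the nodes are servers and the targets are users. Greedy selection earns a $1-1/e$ fraction of the best expected reward [3], and a larger constant is NP-hard to obtain [4].

Dai et al. [1] study PMC with unknown parameters and changing node availability. They use variance to narrow confidence intervals, while their objective remains the expected reward. Their Appendix I also tests a risk-averse baseline, which scores individual arms by mean–variance with risk tolerance 1, 2 or 3. They do not compare regrets, because the risk-averse criterion does not fit their $(1-1/e)$ benchmark.

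This leaves a basic question. *If an operator cares about the mean–variance of the coverage reward itself, what fraction of the optimum can be computed, or learned, efficiently?*

### A. PMC with a Risk-Averse Objective

A weakly covered target adds almost as much variance as mean. A reliably covered target adds almost no variance. Under a variance penalty, weak edges into one target therefore reinforce each other before diminishing returns set in. The value of a target is first convex and then concave in the coverage it receives. Neither submodular maximization nor the tight theory of concave coverage [9], [10] applies.

### B. Our Contributions

**(1) Model Formulation.** We define mean–variance PMC with dynamic action sets. It includes the three applications of [1] when outcomes are independent.

**(2) Algorithm Design.** We give an offline oracle, MV-Round, with ratio $\alpha(\rho)-\epsilon$. It rests on a sharp decoupling inequality for the non-concave target value. Combined with the confidence bounds of [1], it yields a learner, MV-CUCB.

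**(3) Theoretical Analysis.** We prove matching hardness and locate the exact threshold for the ratio $1-1/e$:
$$\rho^*=\max_{x>0}\frac{x-(e-1)e^{-x}(1-e^{-x})}{x-1+(e-1)e^{-x}}\approx1.4617. \tag{1}$$
The threshold needs no assumption beyond NP-hardness. Applied to the coverage reward, the tolerances tested in [1] fall in three different regimes. At $\rho=3$ the objective is submodular. At $\rho=2$ it is not, yet the ratio is still $1-1/e$. At $\rho=1$ every constant ratio is hard.

## II. System Model

Let $G=(L,V,E)$ be bipartite. In round $t$, each edge $(u,v)$ has a Bernoulli outcome $X_{t,uv}$ with mean $\mu_{uv}$, and each target has a Bernoulli outcome $X_{t,v}$ with mean $\mu_v$. Non-edges have mean zero. All outcomes are independent, as for the self-reliant arms of [1].

**Actions.** The set $L$ is partitioned into groups. In round $t$ the environment reveals the available nodes $L_t\subseteq L$, possibly depending on the past. The action set $\mathcal S_t$ consists of the subsets of $L_t$ with at most $K$ nodes and at most one node per group. Our algorithms handle this general family. Our lower bounds concern two special cases:

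- *Budgeted:* every group is a singleton, so the only constraint is $|S|\le K$.
- *Grouped:* there are $K$ groups, so the only constraint is one node per group.

**Objective.** The reward $R(S)$ counts the targets $v$ with $X_{t,v}=1$ and $X_{t,uv}=1$ for some $u\in S$. Write
$$p_v(S)=1-\prod_{u\in S}(1-\mu_{uv}),\qquad \lambda=1/\rho,\qquad g(p)=(1-\lambda)p+\lambda p^2 .$$
Since $R(S)$ is a sum of independent Bernoulli variables, its mean–variance is
$$f(S;\boldsymbol\mu)=\mathbb E[R(S)]-\frac{\operatorname{Var}[R(S)]}{\rho}=\sum_{v\in V}f_v(S),\qquad f_v(S)=g\big(\mu_vp_v(S)\big). \tag{2}$$
For $\rho\ge1$, the function $g$ is nondecreasing and 2-Lipschitz on $[0,1]$. We write OPT for the maximum of $f$ over the current action set.

**Loads.** The *load* of an edge is $\theta_{uv}=-\log(1-\mu_{uv})\in[0,\infty]$. Let $x_v(S)=\sum_{u\in S}\theta_{uv}$, and define
$$\phi_\ell(x)=1-(1+\ell)e^{-x}+\ell e^{-2x},\qquad \phi=\phi_\lambda .$$
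Then $\phi(x)=g(1-e^{-x})$, and
$$f_v(S)=\mu_v^2\,\phi(x_v(S))+(1-\lambda)\mu_v(1-\mu_v)\,\phi_0(x_v(S)). \tag{3}$$
We have $\phi''(x)=e^{-x}(4\lambda e^{-x}-1-\lambda)$. Hence $f$ is submodular for $\rho\ge3$. For $\rho<3$, two small loads on a target with $\mu_v=1$ violate submodularity.

**Feedback and Regret.** The $m$ unknown means are the base arms. We allow the three feedback models of [1].

- *Semi-bandit:* all edges leaving $S_t$ are observed, and the $\mu_v$ are known.
- *Probabilistic:* these edges are observed, and $X_{t,v}$ is observed when $v$ is covered.
- *Cascading:* each target's selected edges are observed in a fixed order up to the first success, and the $\mu_v$ are known.

For a ratio $c$, the regret is
$$Reg_c(T)=\mathbb E\sum_{t=1}^T\Big[c\max_{S\in\mathcal S_t}f(S;\boldsymbol\mu)-f(S_t;\boldsymbol\mu)\Big].$$
Risk is thus charged within each round. Unlike [6], [7], we do not charge for changes in the mean between rounds, which changing availability can force on any policy.

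## III. Algorithm Design

Throughout this section, $\rho>1$ and $\epsilon\in(0,1)$.

### A. Offline Oracle (MV-Round)

The oracle lets each target $v$ choose its own random set $A_v\subseteq L_t$, with at most one node per group. These sets must have common marginals:
$$\max\ \sum_v\mathbb E[\tilde f_v(A_v)]\quad\text{s.t.}\quad \Pr[u\in A_v]=y_u\ \ \forall u,v,\qquad \sum_uy_u\le K. \tag{4}$$
Here $\tilde f_v$ is $f_v$ with loads rounded down to a grid. Appendix D specifies the grid and writes (4) as a linear program of polynomial size.

**Algorithm 1** MV-Round

1. If there are more than $K$ groups and $K<100/\epsilon^2$, return the best action by enumeration.
2. Solve (4) to obtain $\boldsymbol y$.
3. Independently in each group, pick node $u$ with probability $y_u$, and no node with the remaining probability. Call the result $\hat S$.
4. If $|\hat S|\le K$, return $\hat S$. Otherwise return a uniformly random $K$-subset of $\hat S$.

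### B. Online Algorithm (MV-CUCB)

The objective is nondecreasing in every mean, so optimism remains valid despite the variance penalty. We keep the estimates of VACUCB [1] and replace its oracle.

**Algorithm 2** MV-CUCB (round $t$)

1. For an arm $i$ with $n\ge1$ observations, empirical mean $\hat\mu$ and empirical variance $\hat V$, set
$$\bar\mu_{t,i}=\min\Big\{1,\ \hat\mu+\sqrt{6\hat V\log t/n}+9\log t/n\Big\}.$$
Set $\bar\mu_{t,i}=1$ for unobserved arms. Known means keep their values.
2. Play the output $S_t$ of MV-Round on $\bar{\boldsymbol\mu}_t$ and $\mathcal S_t$.
3. Update the statistics of the observed arms.

## IV. Performance Analysis

This section states the results and explains the main steps. Complete proofs are in the Appendix.

### A. Analysis Preliminaries

**Definition 1 (Risk-Adjusted Ratio).** For $\rho\ge1$, let $\Psi(a,z)=1-e^{-a}(1-\phi(z))$, and set
$$\beta(\rho)=\inf_{x>0}\frac{(1-\lambda)x}{\phi(x)},\qquad 
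\gamma(\rho)=\inf_{b\in[0,1],\,x>0}\frac{\Psi(1-b,bx)}{1-b+b\phi(x)},\qquad 
\alpha(\rho)=\min\{\beta(\rho),\gamma(\rho)\}.$$
We allow $\rho=\infty$, meaning $\lambda=0$. Letting $x\to0$ shows that $\beta\le1$. Also $\alpha(1)=0$.

**Proposition 1 (Shape of the Ratio).**

1. $\alpha(\rho)\le1-1/e$, with equality if and only if $\rho\ge\rho^*$.
2. $\rho^*>1.45$, and $\gamma(\rho)<\beta(\rho)$ for $\rho\ge1.45$.
3. $\alpha(\rho)=\beta(\rho)$ for $1\le\rho\le1.3$. As $\rho\downarrow1$,
$$\frac{\alpha(\rho)}{\rho-1}\to\min_{x>0}\frac{x}{(1-e^{-x})^2}\approx2.455 .$$

Numerically, the two branches cross near $\rho=1.425$. Between that point and $\rho^*$, the ratio is below $1-1/e$ by less than $10^{-4}$. The proofs use neither observation.

### B. Performance Guarantee of MV-Round

*1) Main Result:*

**Theorem 1.** *Fix $\rho>1$ and $\epsilon\in(0,1)$. MV-Round runs in polynomial time and returns an action $S$ with $\mathbb E f(S)\ge(\alpha(\rho)-\epsilon)\,\mathrm{OPT}$. Outside the enumeration in Step 1, its running time is also polynomial in $1/\epsilon$.*

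*2) Proof Analysis:* Rounding destroys the correlations that each target chose in (4). The following inequality bounds the loss.

**Property 1 (Mean–Variance Decoupling).** *Let $\rho\in(1,\infty]$. Let $Y_1,\dots,Y_n$ be arbitrarily dependent random variables with finitely many values in $[0,\infty]$. Let $Y_1',\dots,Y_n'$ be independent with the same marginals. Then*
$$\mathbb E\,\phi\Big(\sum_kY_k'\Big)\ \ge\ \alpha(\rho)\ \mathbb E\,\phi\Big(\sum_kY_k\Big).$$

The constant is sharp. With probability $a$, give one uniformly random $Y_k$ infinite load. With probability $b$, give every $Y_k$ load $x/n$. Make these events exclusive, and let all other loads be zero. The dependent value is $a+b\phi(x)$, and the independent value tends to $\Psi(a,bx)$ as $n\to\infty$. Taking $a=0$ and $b\to0$ gives $\beta$. Taking $a=1-b$ gives $\gamma$.

For concave coverage, such bounds follow by comparing Bernoulli with Poisson variables in convex order [9]. That comparison points the wrong way where $\phi$ is convex. We use instead that the independent value depends on only two exponential moments. We prove a one-parameter family of bounds on their logarithms, and a minimax argument then reduces every case to the example above.

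*3) Discussions:* We know of no earlier analysis of (2) for $\rho<3$. The closest general tool is the greedy bound $1-e^{-\sigma}$ for submodularity ratio $\sigma$ [8]. One target with $K$ loads of size $x/K$ shows that $\sigma$ can approach $\beta$. That tool therefore certifies at most $1-e^{-\beta}$ over all instances.

**TABLE I:** Worst-case guarantees under a budget, rounded to three digits.

| Risk tolerance $\rho$ | $\ge3$ | 2 | 1.5 | $\rho^*$ | 1.25 | 1.1 |
|---|---|---|---|---|---|---|
| Limit of the bound in [8] | 0.632 | 0.598 | 0.499 | 0.484 | 0.361 | 0.193 |
| Optimal ratio $\alpha(\rho)$ | 0.632 | **0.632** | **0.632** | **0.632** | **0.448** | **0.215** |

Greedy selection on $f$ does fall short of $\alpha$. Set all $\mu_v=1$, and give $K$ nodes load $x/K$ on every target. Add $K$ decoy nodes. Each covers, with certainty, slightly more than a $\phi(x/K)$ fraction of the targets left by earlier decoys. Greedy takes all the decoys, so as $K\to\infty$ its ratio is at most $(1-e^{-(1-\lambda)x})/\phi(x)$. At $\rho=1.5$ and $x=1.2$, this is below $0.6$.

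### C. Optimality of the Ratio

*1) Main Result:* Appendix A states the Small-Set Expansion Hypothesis (SSEH).

**Theorem 2.** *Fix a rational $\rho>0$ and any $\epsilon>0$. The following hold even when all $\mu_v=1$.*

*(a) For $\rho\ge1$, the grouped problem is NP-hard to approximate within $\alpha(\rho)+\epsilon$.*

*(b) The same holds for the budgeted problem whenever $\gamma(\rho)<\beta(\rho)$, and in particular for $\rho\ge1.45$. Under SSEH it holds for every $\rho\ge1$.*

*(c) For $1\le\rho<\rho^*$, the budgeted problem is NP-hard to approximate within some constant smaller than $1-1/e$.*

*(d) For $\rho<1$, deciding whether $\mathrm{OPT}>0$ is NP-hard in both cases.*

*2) Proof Analysis:* We embed the sharp example for Property 1 in Label Cover, following Feige's approach [4]. Consistent labels produce the dependent loads, and inconsistent labels produce the independent ones.

A plain budget lets a solution crowd its nodes onto a few targets, which can pay off for a non-concave objective. We prevent this by making the same nodes carry both the certain and the weak edges. When $\gamma<\beta$, crowding loses at least as much on the former as it gains on the latter. The branch $\beta$ has no certain edges, and there we use SSEH.

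*3) Discussions:* Independence of the target outcomes cannot be dropped. If they may be dependent, as for the triggered arms of [1], every constant ratio is NP-hard for every fixed finite $\rho$ (Appendix E).

### D. Performance Guarantee of MV-CUCB

*1) Main Result:*

**Theorem 3.** *Fix $\rho>1$ and $0<\epsilon<\alpha(\rho)$. Under each of the three feedback models, and for $T\ge2$, MV-CUCB satisfies*
$$Reg_{\alpha(\rho)-\epsilon}(T)=O\big(\sqrt{m|V|T}\,\log T+m\log^2T+m|V|\big).$$
*Conversely, suppose Theorem 2(a) or 2(b) applies. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner guarantees $Reg_{\alpha(\rho)+\epsilon}(T)\le\mathrm{poly}(|L|,|V|)\,T^{1-c}$ for a constant $c>0$.*

*2) Proof Analysis:* Overestimating the means raises $f$ by at most twice as much as it raises the expected reward. The variance-aware argument of [1], [23], [24] then applies.

*3) Discussions:* Up to logarithms, the leading term equals the distribution-independent bound of [1] for the risk-neutral problem. We do not claim that this rate is optimal. What Theorem 3 determines is the benchmark ratio.

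## V. Applications for Mean–Variance PMC

We describe how the three applications of [1] fit the model. We report no experiments.

### A. Mobile Crowdsensing

An organizer recruits at most $K$ of the participants present and wants a dependable number of sensed locations. This is the budgeted case with semi-bandit feedback. For any $\rho\ge\rho^*$, the organizer keeps the risk-neutral ratio up to $\epsilon$.

### B. Online Content Delivery

A provider selects servers and learns a user's demand only after a successful delivery, which is probabilistic feedback. A total server budget gives the budgeted case. A limit of one server per region gives the grouped case.

### C. Dynamic Channel Allocation

Take the nodes to be channel–user pairs, grouped by channel. Pair $(i,j)$ covers user $j$ when channel $i$ is free. Edges of one channel share an arm, but an action contains at most one of them. Equation (2) and the proofs of the upper bounds are therefore unchanged. The feedback is cascading, and $m$ is the number of channels.

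## VI. Related Work

The mean–variance criterion is due to Markowitz [5]. It was studied for bandits in [6], [7], and Hou et al. [22] consider semi-bandits with a variance constraint. PMC bandits appear in [2]. Their variance-aware analysis was developed in [23], [24], [1], and our online upper bound is a direct adaptation of it.

Risk-averse submodular optimization has mainly used conditional value at risk. Maehara [19] proves inapproximability for a single set, Wilder [20] obtains guarantees for portfolios of sets, and Wu and Küçükyavuz [21] give an exact method for probabilistic coverage. In our model, the variance is always that of a single action.

The closest approximation results concern concave coverage. Dudycz et al. [10] and Barman et al. [9] obtain tight ratios, and Fahrbach et al. [11] give faster algorithms. We share their plan of relaxing, rounding and reducing from Label Cover. Property 1 is a correlation-gap bound in the sense of [12], [13], and at $\lambda=0$ it recovers the known constant $1-1/e$. Our reduction uses Khot's smoothing construction [18]. For general cardinality-constrained constraint problems, Ghoshal and Lee [25] derive SSEH-hardness with logarithmic and arity-dependent losses, which does not determine exact constants.

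## VII. Conclusion

We determined the optimal approximation ratio of mean–variance PMC and the corresponding benchmark for efficient learning. Submodularity is lost below $\rho=3$, the ratio $1-1/e$ is lost below $\rho^*\approx1.4617$, and constant ratios are lost at $\rho=1$. Under a plain budget, tightness of the branch $\beta$ relies on SSEH. Removing that assumption and extending the oracle to all matroids remain open.

## Appendix

### A. Facts and Definitions

**Fact 1 (Label Cover [16], [17]).** For every $\eta>0$, there are alphabets $\Sigma,\Sigma'$ for which the following is NP-hard. The input is a biregular bipartite graph with sides $U,W$ and a map $\pi_e:\Sigma\to\Sigma'$ on each edge. A labeling satisfies $e=(u,w)$ if $\pi_e$ sends the label of $u$ to that of $w$. One must distinguish whether some labeling satisfies all edges, or every labeling satisfies at most an $\eta$ fraction.

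**SSEH [14], [15].** For every $\eta>0$, there is $\delta>0$ for which the following is NP-hard. The input is a regular graph on $n$ vertices with symmetric random-walk matrix $P$. Write $P(A,B)=\sum_{u\in A,v\in B}P_{uv}$. One must distinguish whether some $S$ of size $\delta n$ has $P(S,S)\ge(1-\eta)|S|$, or every $S$ of that size has $P(S,S)\le\eta|S|$.

**Fact 2 ([1, Lemmas 4 and 5]).** In round $t$, with probability at least $1-4m/t^2$, every arm $i$ with $n\ge1$ observations satisfies
$$0\le\bar\mu_{t,i}-\mu_i\le4\sqrt{3\mu_i(1-\mu_i)\log t/n}+28\log t/n .$$

Call a $C^2$ function $h$ on $[0,1]$ or $[0,\infty)$ *S-shaped* if $h(0)=0$ and $h''$ is a positive function times a nonincreasing one. Every $\phi_\ell$ with $\ell\ge0$ is S-shaped.

**Lemma 1.** *Let $h$ be S-shaped.*

*(a) For $0<x\le y$, we have $h(x)/x\ge\min\{h'(0),h(y)/y\}$.*

*(b) If $h(1)<h'(0)$, then $h(x)\le h(1)+h'(1)(x-1)$ for all $x$.*

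*Proof.* For some $c\in[0,\infty]$, the function $h$ is convex before $c$ and concave after it. Let $w(x)=xh'(x)-h(x)$, so that $w(0)=0$ and $w'=xh''$. Thus $w$ is nonnegative before $c$ and nonincreasing after it. Since $(h/x)'=w/x^2$, the quotient $h/x$ first rises and then falls. This gives (a).

If $h(1)<h'(0)$, then $w$ is negative somewhere in $(0,1)$. Hence $c<1$ and $w(1)<0$. The tangent at 1 lies above $h$ after $c$ by concavity. It lies above $h$ at 0 because $w(1)<0$, and therefore on $[0,c]$ by convexity. ∎

**Lemma 2.** *If $a,b\ge0$, $a+b\le1$ and $x>0$, then $\Psi(a,bx)\ge\alpha\,(a+b\phi(x))$.*

*Proof.* The difference of the two sides is concave in $a$, so it suffices to check $a=1-b$ and $a=0$. The first case follows from the definition of $\gamma$. In the second, Lemma 1(a) and $\beta\le1$ give
$$\phi(bx)\ge b\min\{(1-\lambda)x,\phi(x)\}\ge\beta b\phi(x).\qquad∎$$

### B. Proof of Proposition 1

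**The branch $\gamma$.** Taking $b=0$ gives $\gamma\le1-1/e$. For fixed $x>0$, let
$$d(b)=\Psi(1-b,bx)-(1-1/e)(1-b+b\phi(x)).$$
Then $d(0)=0$, $d(1)=\phi(x)/e>0$, and
$$d''(b)=e^{b-1-bx}\big[\lambda(1-2x)^2e^{-bx}-(1+\lambda)(1-x)^2\big].$$
So $d$ is S-shaped. By Lemma 1(a), $d\ge0$ on $[0,1]$ if and only if $d'(0)\ge0$. Direct calculation gives
$$e\,d'(0)=\big[x-1+(e-1)e^{-x}\big]-\lambda\big[x-(e-1)e^{-x}(1-e^{-x})\big]. \tag{5}$$
The first bracket is at least $\log(e-1)>0$. Thus (5) is nonnegative for all $x$ exactly when $\rho\ge\rho^*$, and this is the condition for $\gamma=1-1/e$. Setting $x=2$ in (1) gives $\rho^*>1.459$.

**The branch $\beta$.** For $\rho>1$, put $c=1/(\rho-1)$ and $\psi(p)=-\log(1-p)/p$. Substituting $p=1-e^{-x}$ gives
$$\frac1\beta=\sup_{0<p<1}\frac{1+cp}{\psi(p)}. \tag{6}$$
The power series of $\psi$ has positive coefficients, so $\psi$ is convex. Its tangent at $p=0.55$ gives $\psi(p)\ge0.68+1.4p$. For $\rho\ge1.45$ we have $c\le20/9$, and hence
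$$1/\beta\le\max\{1/0.68,\ (1+c)/2.08\}<1.55 .$$
So $\beta>1-1/e\ge\gamma$ in this range. Parts 1 and 2 follow.

**Small $\rho$.** Since $1-e^{-bx}\ge b(1-e^{-x})$, we have $\phi(bx)\ge b^2\phi(x)$. For $s\in[0,1]$, we claim that
$$1-e^{b-1}(1-b^2s)\ge0.53\,(1-b+bs).$$
Both sides are affine in $s$. At $s=0$, use $1-e^{b-1}\ge(1-1/e)(1-b)$. At $s=1$, use
$$\max_be^{b-1}(1-b^2)=2(\sqrt2-1)e^{\sqrt2-2}<0.47 .$$
Taking $s=\phi(x)$ shows that $\gamma\ge0.53$.

For $1<\rho\le1.3$, the choice $p=1-1/e$ in (6) gives $\beta<0.52$, so $\alpha=\beta$. At $\rho=1$ both are zero. Finally, multiplying (6) by $\rho-1$ and letting $\rho\downarrow1$ gives the stated limit. ∎

### C. Proof of Property 1

By truncation and continuity, we may assume that all values are finite. Write $X=\sum_kY_k$ and $X'=\sum_kY_k'$.

**Step 1: A bound for one variable.** For $\ell\in[0,\lambda]$, define
$$\chi_\ell(x)=\min\{\phi_\ell(x),(1-\ell)x\},\qquad \Gamma_\ell(Y)=\ell\log\mathbb Ee^{-2Y}-(1+\ell)\log\mathbb Ee^{-Y}.$$
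Since $\phi_\ell'(0)=1-\ell$, Lemma 1(a) shows that $\chi_\ell(x)/x$ is nonincreasing. Hence $\chi_\ell$ is subadditive. We claim that every finitely valued $Y\ge0$ satisfies
$$\Gamma_\ell(Y)\ge\mathbb E\chi_\ell(Y). \tag{7}$$

First let $Y$ equal $\theta$ with probability $y$, and 0 otherwise. With $\mu=1-e^{-\theta}$ and $\nu=1-e^{-2\theta}$, the value of $\Gamma_\ell(Y)$ is
$$h(y)=\ell\log(1-y\nu)-(1+\ell)\log(1-y\mu).$$
Its second derivative satisfies
$$(1-y\mu)^2h''(y)=(1+\ell)\mu^2-\ell\nu^2\Big(\frac{1-y\mu}{1-y\nu}\Big)^2 .$$
The right side is nonincreasing in $y$ because $\nu\ge\mu$. So $h$ is S-shaped. Moreover, $h'(0)=\phi_\ell(\theta)$ and $h(1)=(1-\ell)\theta$. Lemma 1(a) gives $h(y)\ge y\chi_\ell(\theta)$.

Next let $Y$ equal $\theta_0+\theta$ with probability $y$, and $\theta_0$ otherwise. By subadditivity,
$$\Gamma_\ell(Y)=(1-\ell)\theta_0+h(y)\ge\chi_\ell(\theta_0)+y\chi_\ell(\theta)\ge\mathbb E\chi_\ell(Y).$$

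For general $Y$, consider all laws on its support that have the same value of $\mathbb Ee^{-Y}$. They form a polytope whose vertices have at most two atoms. On this polytope, $\Gamma_\ell-\mathbb E\chi_\ell$ is concave, so it attains its minimum at a vertex. This proves (7).

**Step 2: Matching two moments.** Let $M_j=\mathbb Ee^{-jX'}$, and put
$$a^*=\log(M_2/M_1^2)\ge0,\qquad z^*=\log(M_1/M_2)\ge0 .$$
Then $M_j=e^{-a^*-jz^*}$ for $j=1,2$. Consequently,
$$\mathbb E\phi(X')=\Psi(a^*,z^*),\qquad \Gamma_\ell(X')=a^*+(1-\ell)z^* .$$
The functional $\Gamma_\ell$ is additive over independent summands. By (7) and subadditivity,
$$a^*+(1-\ell)z^*\ge\sum_k\mathbb E\chi_\ell(Y_k)\ge\mathbb E\chi_\ell(X).$$
Since $\phi_\ell\ge\phi$ for $\ell\le\lambda$, it follows that
$$a^*+sz^*\ge\mathbb E\min\{\phi(X),sX\}\qquad\text{for all }s\in[1-\lambda,1]. \tag{8}$$

**Step 3: Splitting the dependent sum.** For a function $\pi$ from the support of $X$ to $[0,1]$, set
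$$a=\mathbb E[(1-\pi(X))\phi(X)],\qquad z=\mathbb E[\pi(X)X].$$
The quantity $a+sz-a^*-sz^*$ is affine in each of $\pi$ and $s$. By (8), its minimum over $\pi$ is nonpositive for every $s$. The minimax theorem gives a single $\pi$ such that
$$a+sz\le a^*+sz^*\qquad\text{for all }s\in[1-\lambda,1]. \tag{9}$$

Now $-\log(1-\Psi(a,z))=a+\Lambda(z)$, where $\Lambda(z)=z-\log(1+\lambda-\lambda e^{-z})$. For $z\ge0$, the derivative $\Lambda'(z)$ lies in $[1-\lambda,1]$. By the mean value theorem and (9),
$$\Psi(a^*,z^*)\ge\Psi(a,z). \tag{10}$$

**Step 4: Reduction to Lemma 2.** Let $x_0=0$ if $\phi$ is concave. Otherwise let $x_0$ maximize $\phi(x)/x$. In that case $x_0$ lies past the inflection point, and $\phi'(x_0)=\phi(x_0)/x_0$. In both cases, replacing $\phi$ on $[0,x_0]$ by its chord gives a concave function $\bar\phi\ge\phi$.

Let $b_0=\mathbb E\pi(X)$. Since $\phi\le1$, we have $a+b_0\le1$. If $z>0$, put $x=\max\{x_0,z/b_0\}$ and $b=z/x\le b_0$. Jensen's inequality gives
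$$\mathbb E[\pi(X)\phi(X)]\le b_0\bar\phi(z/b_0)=b\phi(x).$$
If $z=0$, the left side is zero, and we take $b=0$ and $x=1$.

In either case, $z=bx$, $a+b\le1$ and $\mathbb E\phi(X)\le a+b\phi(x)$. By (10) and Lemma 2,
$$\mathbb E\phi(X')\ge\Psi(a,bx)\ge\alpha\,(a+b\phi(x))\ge\alpha\,\mathbb E\phi(X).\qquad∎$$

### D. Proof of Theorem 1

Step 1 of the algorithm is exact and takes time $|L|^{O(1/\epsilon^2)}$ times a polynomial. We analyze the other branch. Here and in Appendix E, real numbers are computed to polynomially many bits, and the exponentially small errors are absorbed in $\epsilon$.

**Rounding the loads.** Let $q_v=\max_{u\in L_t}\mu_{uv}$, and discard the targets with $q_v=0$. If none remain, every action is optimal. Singletons are feasible, so $\mathrm{OPT}\ge(1-\lambda)\mu_vq_v$ for every $v$. Set
$$\epsilon'=\frac{\epsilon(1-\lambda)}{8|V|},\qquad \Theta=\log\frac2{\epsilon'},\qquad \delta_v=\frac{\epsilon'q_v}{|L|}.$$
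Replace each $\theta_{uv}$ by $\min\{\theta_{uv},\Theta\}$, rounded down to a multiple of $\delta_v$. This defines $\tilde f_v$.

Truncation occurs only if $q_v\ge1/2$, and it lowers $p_v(S)$ by at most $\epsilon'/2\le\epsilon'q_v$. Rounding lowers $p_v(S)$ by at most $|L|\delta_v=\epsilon'q_v$. Since $g$ is nondecreasing and 2-Lipschitz,
$$0\le f_v(S)-\tilde f_v(S)\le4\epsilon'\mu_vq_v\le\frac{\epsilon\,\mathrm{OPT}}{2|V|}.$$
Taking every $A_v$ to be an optimal action shows that the value of (4) is at least $(1-\epsilon/2)\mathrm{OPT}$.

**Solving (4).** We have $\min\{\theta_{uv},\Theta\}\le2\Theta\mu_{uv}$. So each rounded load is at most $2\Theta|L|/\epsilon'$ units of $\delta_v$.

For each target, build a layered graph with one layer of arcs per group. A state records the load accumulated so far. From each state there is one arc that skips the group, and one arc for each available node of the group, which adds that node's load.

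Send one unit of flow from the initial state, and require the arcs of node $u$ to carry total flow $y_u$. Flow ending at load $x$ earns $g(\mu_v(1-e^{-x}))$ per unit. By path decomposition, these flows describe exactly the random sets $A_v$. Thus (4) is a linear program of size polynomial in $|L|$, $|V|$ and $1/\epsilon$.

**Independent rounding.** Fix $v$, and let $Y_k$ be the original load that group $k$ contributes to $v$ under $A_v$. Under $\hat S$, these loads have the same marginals and are independent.

Apply Property 1 to both terms of (3), using $\rho=\infty$ for the second. Since $\alpha(\infty)=1-1/e\ge\alpha(\rho)$, we get $\mathbb Ef_v(\hat S)\ge\alpha\,\mathbb Ef_v(A_v)$. Summing over $v$ gives
$$\mathbb Ef(\hat S)\ge\alpha(1-\epsilon/2)\,\mathrm{OPT}.$$

**Enforcing the budget.** With at most $K$ groups, nothing is deleted. Otherwise $K\ge100/\epsilon^2$.

The number $p_v(S)$ is the probability that $S$ meets the random set of nodes whose edges to $v$ succeed. Its square is the probability that $S$ meets two independent copies of that set. Hence $f$ is a nonnegative combination of indicators
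$$\mathbb I\{S\cap N_1\ne\emptyset,\ S\cap N_2\ne\emptyset\},$$
where $N_1=N_2$ is allowed.

Fix such a pair and an order on $L$. Condition on the first element $u_1$ of $\hat S\cap N_1$ and the first element $u_2$ of $\hat S\cap N_2$. This forces at most two nodes into $\hat S$ and excludes a fixed set of others. The groups remain independent, and exclusions only make a group more likely to be empty.

So $|\hat S|\le2+Z$, where $Z$ is a sum of independent Bernoulli variables with $\mathbb EZ\le K$. Therefore
$$\mathbb E(|\hat S|-K)_+\le2+\tfrac12\mathbb E|Z-\mathbb EZ|\le2+\tfrac12\sqrt K .$$
Given $\hat S$, each element is deleted with probability at most $(|\hat S|-K)_+/K$. Both $u_1$ and $u_2$ thus survive with probability at least $1-5/\sqrt K\ge1-\epsilon/2$. We conclude that
$$\mathbb Ef(S)\ge\alpha(1-\epsilon/2)^2\,\mathrm{OPT}\ge(\alpha-\epsilon)\,\mathrm{OPT}.\qquad∎$$

### E. Proof of Theorem 2

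**Lemma 3.** *Let $\rho\ge1$ and $x,\zeta>0$. Let $a,b\ge0$ be rational with $0<a+b\le1$. For the grouped problem, it is NP-hard to distinguish*
$$\mathrm{OPT}\ge(a+b\phi(x))|V|\qquad\text{from}\qquad\mathrm{OPT}\le(\Psi(a,bx)+2\zeta)|V| .$$
*The same holds for the budgeted problem if*
$$\Psi(a,bx)<a+(1-\lambda)bx. \tag{11}$$

*Proof.* We reduce from Fact 1. The constants $D,B,J,\eta$ are chosen below, in this order.

**Nodes.** Let $L=U^J\times\Sigma^J$ and $K=|U|^J$. A node $(\boldsymbol u,\sigma)$ consists of a question and a label. In the grouped problem, the nodes with the same question form a group.

**Tests.** A random test is drawn as follows.

1. Choose $j\in[J]$, $w\in W$, and $u_i\in U$ for $i\ne j$, uniformly and independently.
2. Choose $D$ independent uniform edges $e_1,\dots,e_D$ at $w$.
3. For each slot $d\in[D]$, form the question $\boldsymbol u^d$. It has the $U$-endpoint of $e_d$ in position $j$, and $u_i$ in each position $i\ne j$.

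Let $\Pi_d:\Sigma^J\to\Omega:=\Sigma'\times\Sigma^{J-1}$ apply $\pi_{e_d}$ to coordinate $j$ and keep the other coordinates. By biregularity, each $\boldsymbol u^d$ is uniform on $U^J$ and independent of $j$.

**Targets.** A target consists of a test and a random table $\xi$ indexed by $\Omega$. The entries of $\xi$ are independent. Each equals any given slot $d$ with probability $a/D$, "weak" with probability $b$, and "none" otherwise. We realize this distribution by repeating targets. This needs polynomially many targets, since the probabilities are rational and $\Omega$ has constant size.

Through slot $d$, node $(\boldsymbol u^d,\sigma)$ gives the target

- load $\infty$ if $\xi(\Pi_d\sigma)=d$;
- load $x/D$ if $\xi(\Pi_d\sigma)$ is "weak";
- load 0 otherwise.

If a question occupies several slots, these loads add. All other loads are zero.

**Completeness.** Given a labeling that satisfies all edges, select for each question its coordinatewise label. In every test, all $D$ slots then read the same entry of $\xi$. The total load is $\infty$ with probability $a$ and $x$ with probability $b$. So $f(S)=(a+b\phi(x))|V|$.

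**Soundness.** Let $|S|\le K$, and call the selected labels of a question its *list*. For a test, let $\kappa$ be the average list size over its $D$ slots. Then $\mathbb E\kappa\le1$. Call the test *good* if all its selected (slot, label) pairs read different entries of $\xi$.

On a good test, the $\kappa D$ loads are independent. For $k=1,2$, their sum $X$ satisfies
$$\mathbb E_\xi e^{-kX}=\Big(1-\frac aD-b\big(1-e^{-kx/D}\big)\Big)^{\kappa D}=e^{-\kappa c_{k,D}},$$
where $c_{k,D}\to a+kbx>0$ as $D\to\infty$. The exponentials converge uniformly over $\kappa\ge0$, because $|e^{-\kappa c}-e^{-\kappa c'}|\le|c-c'|/\min\{c,c'\}$. Fix $D$ so large that every good test has average value at most $h(\kappa)+\zeta$, where
$$h(\kappa)=\Psi(\kappa a,\kappa bx)=1-(1+\lambda)e^{-\kappa(a+bx)}+\lambda e^{-\kappa(a+2bx)}.$$

If a test is not good, one of three events occurs.

*(i) Some slot has a list longer than $B$.* By Markov's inequality, this has probability at most $D/B$.

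*(ii) Two labels in one list of size at most $B$ have the same image.* They must then differ only in coordinate $j$, which is uniform given the question. This has probability at most $DB^2/J$.

*(iii) Two slots with lists of size at most $B$ have a common image.* Fix the two slots, and condition on $j$ and $(u_i)_{i\ne j}$. Let $q$ be the conditional probability of this event. Each $u\in U$ now determines a question, and hence a list.

Label $u$ by coordinate $j$ of a random member of its list. To label $w$, choose a random edge $e$ at $w$ and a fresh random member of the list of its other endpoint, and apply $\pi_e$ to coordinate $j$. Use arbitrary labels when lists are empty. This labeling satisfies an expected fraction at least $q/B^2$ of the edges, so $q\le B^2\eta$. Event (iii) thus has probability at most $D^2B^2\eta$.

Choose $B$, $J$ and $\eta$ so that the three bounds sum to at most $\zeta$. Since $\phi\le1$ and $h\ge0$,
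$$f(S)/|V|\le\mathbb Eh(\kappa)+2\zeta .$$

The function $h$ is nondecreasing. In the grouped problem, $\kappa\le1$ always, so $\mathbb Eh(\kappa)\le h(1)=\Psi(a,bx)$.

For the budgeted problem, note that
$$h''(\kappa)=e^{-\kappa(a+bx)}\big[\lambda(a+2bx)^2e^{-\kappa bx}-(1+\lambda)(a+bx)^2\big],$$
so $h$ is S-shaped. Condition (11) says that $h(1)<h'(0)$. By Lemma 1(b),
$$\mathbb Eh(\kappa)\le h(1)+h'(1)(\mathbb E\kappa-1)\le h(1).\qquad∎$$

**Part (a).** The ratio $\Psi(a,bx)/(a+b\phi(x))$ comes arbitrarily close to $\gamma$ with $a=1-b$. It comes arbitrarily close to $\beta$ with $a=0$ and $b\to0$. By continuity, rational $b$ suffices. Apply Lemma 3 with small $\zeta$.

**Part (b), when $\gamma<\beta$.** Choose a rational $b$, $a=1-b$ and $x$ so that the ratio is below $\min\{\beta,\gamma+\epsilon/2\}$. Then
$$\Psi(a,bx)<\beta(a+b\phi(x))\le a+(1-\lambda)bx .$$
So (11) holds, and Lemma 3 applies.

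**Part (b), under SSEH.** It remains to prove hardness within $\beta+\epsilon$. Let $L$ and $V$ be copies of the vertex set of the SSEH instance. Set $K=\delta n$, which we may assume is at least 2, and set $\theta_{uv}=xP_{uv}$. For an action $S$, put $w_v=P(S,\{v\})\in[0,1]$. Then $f(S)=\sum_v\phi(xw_v)$ and $\sum_vw_v=|S|$.

In the first case of SSEH, $\sum_{v\in S}(1-w_v)\le\eta K$ for some $S$ of size $K$. Since $\phi$ is 2-Lipschitz,
$$f(S)\ge K(\phi(x)-2x\eta).$$

In the second case, by monotonicity it suffices to bound $f(S)$ for $|S|=K$. Let $s=\eta^{1/3}<1$ and $A=S\cup\{v:w_v>s\}$. Then $K\le|A|\le2K/s$. A random $K$-subset of $A$ contains any given vertex or pair with probability at least $K(K-1)/|A|^2\ge s^2/8$. Hence $P(A,A)\le8\eta K/s^2$, and
$$\sum_vw_v^2\le sK+P(A,A)\le9\eta^{1/3}K.$$
Using $\phi(y)\le(1-\lambda)y+y^2$, we obtain
$$f(S)\le K\big((1-\lambda)x+9x^2\eta^{1/3}\big).$$
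As $\eta\to0$, the ratio between the two cases tends to $(1-\lambda)x/\phi(x)$. A suitable $x$ makes this smaller than $\beta+\epsilon$.

**Part (c).** For $\rho<\rho^*$, expression (5) is negative for some $x$. Thus some rational $b\in(0,1/e)$ satisfies
$$\Psi(1-b,bx)<(1-1/e)(1-b+b\phi(x)).$$
The right side is at most $1-1/e<1-b$. So (11) holds with $a=1-b$, and Lemma 3 applies.

**Part (d).** Put $q=1-\rho\in(0,1)$, so that $g(p)=\lambda p(p-q)$. Take a Clique instance $(H,K)$ with $K\ge3$, and use its vertices as nodes. We use two kinds of targets.

- An edge target is joined to both ends of an edge of $H$ with probability $q$. It has value $g(2q-q^2)>0$ if both ends are selected, and 0 otherwise.
- A private target is joined to one vertex with probability $q/2$. It has value $g(q/2)<0$ if that vertex is selected.

Both values are rational constants. With polynomially many copies of each target, $f(S)$ becomes a positive multiple of
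$$e_H(S)-\Big(\frac{K-1}2-\frac1K\Big)|S|,$$
where $e_H(S)$ counts the edges inside $S$. For $|S|\le K$, this is positive exactly when $S$ is a $K$-clique. For the grouped problem, start from a $K$-partite Clique instance. ∎

**Dependent targets.** We prove the claim in Section IV-C. Given a graph $H$, take its vertices as nodes and set $K=|L|$. Fix an integer $N\ge2\max\{1,\rho\}$, and give each edge of $H$ an independent fair coin.

For each incident edge, a node covers with certainty $N$ private targets whose outcomes all equal that coin. These contribute $N/2-\lambda N^2/4\le0$ to the node's own mean–variance. Add surely covered private targets with outcome 1 until that value lies in $[1,2)$.

Each edge inside $S$ adds a covariance penalty of $\lambda N^2/2\ge2$. So the mean–variance of $S$ is at most $2(|S|-e_H(S))$, and it is at least $|S|$ when $S$ is independent. The optimum therefore lies between the independence number of $H$ and twice that number. The independence number is NP-hard to approximate within any constant [16]. ∎

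### F. Proof of Theorem 3

**Upper bound.** Rounds in which the event of Fact 2 fails contribute at most $\sum_t4m|V|/t^2=O(m|V|)$.

The event is determined by the past. When it holds, $\bar{\boldsymbol\mu}_t\ge\boldsymbol\mu$. By Theorem 1 and monotonicity, the conditional regret of round $t$ is then at most the conditional expectation of $f(S_t;\bar{\boldsymbol\mu}_t)-f(S_t;\boldsymbol\mu)$.

Order the selected edges at each target, using the observation order under cascading feedback. Define
$$c_v=p_v(S_t),\qquad c_{uv}=\prod_{u'\in S_t,\ u'<u}(1-\mu_{u'v})\quad\text{for }u\in S_t,$$
and let $c_{uv}=0$ for $u\notin S_t$. Telescoping the products and using that $g$ is 2-Lipschitz gives
$$f(S_t;\bar{\boldsymbol\mu}_t)-f(S_t;\boldsymbol\mu)\le2\sum_{i}c_i(\bar\mu_{t,i}-\mu_i),$$
where the sum is over arms. Since $\sum_uc_{uv}\mu_{uv}=p_v(S_t)\le1$, we have $\sum_ic_i\mu_i\le2|V|$. In each feedback model, $c_i$ is at most the probability $o_{t,i}$ that arm $i$ is observed under $S_t$.

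Let $n_{t,i}$ be the larger of 1 and the number of earlier observations of arm $i$. Put $Z_t=\sum_io_{t,i}/n_{t,i}$. On the event of Fact 2, every arm, observed or not, satisfies
$$\bar\mu_{t,i}-\mu_i\le7\sqrt{\mu_i\log T/n_{t,i}}+28\log T/n_{t,i}.$$
By the Cauchy–Schwarz inequality,
$$f(S_t;\bar{\boldsymbol\mu}_t)-f(S_t;\boldsymbol\mu)\le14\sqrt{2|V|Z_t\log T}+56Z_t\log T.$$
Under the expectation, we may replace $o_{t,i}$ by the indicator that $i$ is observed. Summing the resulting harmonic series gives $\mathbb E\sum_tZ_t\le m(2+\log T)$. Hence $\mathbb E\sum_t\sqrt{Z_t}\le\sqrt{mT(2+\log T)}$, and the bound follows.

**Converse.** Take a gap instance from Theorem 2(a) or 2(b) with ratio below $\alpha+\epsilon/4$. Simulate the learner on it, with all nodes always available, and return the best action played.

In the first case of the gap, OPT is at least a positive constant. The assumed regret bound then gives a polynomial $T$ for which the returned action has expected value at least $(\alpha+\epsilon/2)\mathrm{OPT}$. Its value never exceeds OPT, so it exceeds $(\alpha+\epsilon/4)\mathrm{OPT}$ with probability at least $\epsilon/4$.

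An action of this value rules out the second case of the gap. Repeating the simulation therefore gives $\mathrm{NP}=\mathrm{RP}$. ∎
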